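\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\scan}{\operatorname{scan}}

\title{On Learning Minor-Free Directed Graphs with Path Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A path query asks whether a hidden directed graph has a path from one given vertex to another. Rooted trees of bounded degree can be learned with $O(n\log n)$ such queries, but one extra edge can raise the cost to $\Omega(n^2)$. We study rooted acyclic graphs of constant maximum degree, without transitive edges, that exclude a minor $H$. Their height and their number of extra edges are unrestricted. When the in-degrees are given, we learn such a graph exactly with $O(n\log n)$ expected queries for every fixed $H$, and with $\tilde O(n\|H\|)$ in general, where $\|H\|$ counts the vertices and edges of $H$. Without the in-degrees, $\tilde O(n\|H\|/\varepsilon)$ queries recover the parents of all but $\varepsilon n$ vertices in expectation, and $\tilde O(n\|H\|)$ recover the whole graph if it is a binary normal phylogenetic network. For every $3$-connected $H$ with $\|H\|\le n$, and for $\varepsilon$ between $\|H\|/n$ and a small constant, these bounds are optimal up to polylogarithmic factors.

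\keywords{Graph learning \and Path queries \and Graph minors \and Phylogenetic networks.}
\end{abstract}

\section{Introduction}

In \textbf{query learning of graphs}, the learner knows the vertices of a graph and must find its edges by experiment. An experiment may measure the distance between two species~\cite{Hein}, test whether one file was derived from another~\cite{AGMO}, or test whether acting on one variable affects another~\cite{BH}. The last two are \textbf{path queries}: the learner names a pair $(u,v)$ and is told whether a directed path leads from $u$ to $v$.

Wang and Honorio~\cite{WH} introduced this model and learned rooted trees of maximum degree $d$ with $O(dn\log^2n)$ expected queries. For constant $d$, Afshar, Goodrich, Matias and Osegueda~\cite{AGMO} obtained the optimal bound $O(n\log n)$. General results on sorting partial orders give $O(n(w+\log n))$ queries for graphs of width $w$~\cite{DKMRV}, which is quadratic when a constant fraction of the vertices are leaves.

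Evolutionary histories are not always trees, since a hybrid species has two parents. With this motivation, Janardhanan and Reyzin~\cite{JR} considered almost-trees, which are rooted trees with one extra edge. They learned bounded-degree almost-trees of height $h$ with $O(n\log^3n+nh)$ queries, and showed that one edge hidden in a caterpillar forces $\Omega(n^2)$ queries. Afshar and Goodrich~\cite{AG} then proved the tight bound $\Theta(n\log n+nh)$. Janardhanan and Reyzin asked what can be done with many extra edges, and how the cost depends on their number.

In this work, we show that near-linear learning extends from trees to every proper minor-closed class, provided that the learner either knows the in-degrees or may miss a small fraction of the edges. The caterpillar is planar, so some proviso is necessary. A tree learner already has the first one, since it knows that each vertex other than the root has one parent. We also show that the cost is governed by the size of a graph that the target does \emph{not} contain as a minor, however many extra edges the target has.

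More precisely, let $G$ be a rooted acyclic graph of constant maximum degree, without transitive edges, that excludes a minor $H$ of known size $\|H\|$. We prove the following bounds on the expected number of queries.
\begin{itemize}
\item Given the in-degrees, $G$ can be learned exactly with $O(n\log n)$ queries if $H$ is fixed, and with $\tilde O(n\|H\|)$ queries in general (Theorem~\ref{thm:exact}).
\item Without the in-degrees, $\tilde O(n\|H\|/\varepsilon)$ queries give the exact parent sets of all but $\varepsilon n$ vertices in expectation (Theorem~\ref{thm:approx}).
\item If $G$ is a binary normal network, a standard model of hybridization~\cite{Willson}, it can be learned exactly with $\tilde O(n\|H\|)$ queries and no knowledge of the in-degrees (Theorem~\ref{thm:normal}).
\end{itemize}
All three bounds are tight up to polylogarithmic factors for every $3$-connected $H$ with $\|H\|\le n$, the second for $\varepsilon$ between $\|H\|/n$ and a small constant (Corollary~\ref{cor:lower}). Table~\ref{tab} lists some cases of the first.

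\begin{table}
\centering
\caption{Exact learning with the in-degrees given, for rooted acyclic graphs of constant maximum degree $d\ge3$ without transitive edges. Here $2\le k\le n$.}\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Class & Upper bound & Lower bound\\
\midrule
planar & $O(n\log n)$ & $\Omega(n\log n)$\\
at most $k$ extra edges, level $k$, or genus $k$ & $O(nk\log n)$ & $\Omega(nk+n\log n)$\\
treewidth $k$ & $\tilde O(nk)$ & $\Omega(nk)$\\
no $H$ minor ($H$ $3$-connected, $\|H\|\le n$) & $\tilde O(n\|H\|)$ & $\Omega(n\|H\|)$\\
\bottomrule
\end{tabular}
\end{table}

As in~\cite{JR,AG}, we first learn a spanning tree. The new step is to find the other edges without testing every place where one could be. Instead, we use the edges found so far to predict short lists of candidate parents. If these predictions fail too often, the failures and the spanning tree together contain the excluded minor.

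\section{Preliminaries}

Let $G=(V,E)$ be a directed acyclic graph with $n\ge2$ vertices. We write $u\preceq v$ if there is a directed path, possibly of length zero, from $u$ to $v$, and $u\prec v$ if also $u\ne v$. A path query $(u,v)$ reports whether $u\preceq v$. An edge $(u,v)$ is transitive if $u\prec z\prec v$ for some $z$. Path queries cannot detect such edges~\cite{WH}, so we exclude them.

\begin{definition}[network]
A network is a directed acyclic graph without transitive edges in which one vertex, the root, reaches every vertex, and each vertex meets at most $d$ edges.
\end{definition}

Throughout, $d\ge3$ is a known constant, and hidden constants may depend on it. Logarithms are binary, and $\tilde O$ hides a fixed power of $\log n$. A network has $|E|-n+1$ extra edges. A spanning tree is always directed away from the root.

Minors, genus and treewidth refer to the underlying undirected graph, and minors are simple graphs. We put $\|H\|=|V(H)|+|E(H)|$. The \emph{level} of a graph is the largest cyclomatic number $|E(F)|-|V(F)|+1$ of any of its blocks $F$.

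\begin{definition}[binary normal network]
A network is binary if its root has two children and every other vertex has (in-degree, out-degree) equal to $(1,0)$, $(1,2)$ or $(2,1)$. Vertices of the last kind are hybrids. It is normal if every non-leaf has a child that is not a hybrid.
\end{definition}

A graph is an $\alpha$-expander if every partition $(A,B)$ of its vertices is crossed by at least $\alpha\min(|A|,|B|)$ edges. We use the following result of Chuzhoy and Nimavat, who report that Krivelevich and Nenadov independently proved a stronger one.

\begin{theorem}[{\cite[Theorem 1.1]{CN}}]\label{thm:CN}
There is a constant $c^*\ge1$ such that, for $0<\alpha<1$, every $N$-vertex $\alpha$-expander of maximum degree at most $d$ contains as a minor every graph $H$ with $\|H\|\le \frac{N}{c^*\log N}(\alpha/d)^{c^*}$.
\end{theorem}

Each of our upper bounds has two forms. We state them together using one parameter.

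\begin{definition}[minor parameter]\label{def:param}
A network $G$ has minor parameter $\Lambda$ if one of the following holds.
\begin{enumerate}
\item[(i)] $\Lambda=\rho^2$ for an integer $\rho\ge1$ such that every minor $F$ of $G$ satisfies $|E(F)|\le\rho|V(F)|$.
\item[(ii)] $\Lambda=\|H\|(\log n)^{5(c^*+1)}$ for some graph $H$ that is not a minor of $G$.
\end{enumerate}
The learner knows $\Lambda$ and which case applies. It need not know $H$.
\end{definition}

If $G$ excludes a minor on $h$ vertices, we can take $\rho=O(h\sqrt{\log h})$~\cite{Kostochka,Thomason}. Thus $\Lambda=O(1)$ for every fixed $H$. A graph of genus $k\ge1$ on $v$ vertices has at most $\min(3v+6k,v^2/2)$ edges. A block of a level-$k$ graph has at most $\min(v-1+k,\binom v2)\le(v-1)(1+\sqrt k)$ edges. Both classes are closed under minors, so in both we can take $\Lambda=O(k)$. Graphs of treewidth $k$ exclude a cubic expander on $O(k)$ vertices, because such expanders have linear treewidth~\cite{GM}. For them, (ii) gives $\Lambda=\tilde O(k)$.

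\section{Learnability results}

We first give two procedures that work in every network.

\subsection{Spanning trees and parents}

Call $U\subseteq V$ a \emph{cone} with \emph{top} $c\in U$ if $c$ reaches all of $U$ and every directed path between vertices of $U$ stays in $U$. Write $D_U(w)=\{u\in U:w\preceq u\}$. For $w\in U\setminus\{c\}$, the sets $D_U(w)$ and $U\setminus D_U(w)$ are cones with tops $w$ and $c$. Moreover, each $v\in U$ with $|D_U(v)|\ge2$ has a child $v'\in U$ with
\begin{equation}\label{eq:child}
|D_U(v')|\ge(|D_U(v)|-1)/d .
\end{equation}

The next lemma follows the recursive splitting of~\cite{JR,AG}. The analyses there use the fact that few paths lead from the root to any vertex, so we need a different search for the splitting vertex.

\begin{lemma}\label{lem:tree}
A spanning tree and a topological order of any network can be found, without error, using $O(n\log n)$ expected path queries.
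\end{lemma}

\begin{proof}
A minimal or maximal element of a set is found in one pass, by replacing the current candidate whenever a smaller or larger element appears. In particular, the root takes $O(n)$ queries.

Let $U$ be a cone of size $N$ with known top. If $N$ is below a large constant, query all pairs. Otherwise put $\alpha=1/(12d)$ and $\phi(x)=|D_U(x)|/N$. We show below how to find $w$ with $\alpha/2\le\phi(w)\le3/4$ in $O(N)$ expected queries. With $O(N)$ more queries we find $D_U(w)$ and a maximal element of $\{x\in U:x\prec w\}$, which is a parent of $w$. We recurse on $U\setminus D_U(w)$ and $D_U(w)$, place the former first in the order, and join the two trees by the edge into $w$. The recursion has depth $O(\log n)$, which gives the lemma.

\emph{A trial.} Let $\ell=\lceil C\log N\rceil$, and let $C$ and $i_0$ be large constants. Each $x\in U$ has two independent random objects, which we evaluate only when needed.
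\begin{itemize}
\item The \emph{estimate} $\hat\phi(x)$ is the fraction of $\ell$ uniform samples from $U$ that $x$ reaches. Call $x$ \emph{light} if $\hat\phi(x)<\alpha$, \emph{heavy} if $\hat\phi(x)>1/2$, and \emph{middle} otherwise.
\item The \emph{filter} accepts $x$ outright with probability $1/\ell$. Otherwise it draws up to $\ell$ fresh samples. It rejects as soon as, for some $i\ge i_0$, the vertex $x$ reaches fewer than $3\alpha i$ of the first $i$ samples. If this never happens, it accepts.
\end{itemize}
By Hoeffding's inequality, a vertex with $\phi(x)\ge4\alpha$ is rejected with probability at most $\sum_{i\ge i_0}e^{-2\alpha^2i}\le1/2$. A vertex with $\phi(x)\le2\alpha$ uses $O(1)$ samples in expectation and is accepted with probability $O(1/\ell)$.

Start with $c$ equal to the top, and go through the other vertices in random order. If $c\prec x$, we \emph{examine} $x$: we run its filter and, if it accepts, compute $\hat\phi(x)$. An accepted heavy vertex replaces $c$. An accepted middle vertex ends the trial and is proposed as $w$.

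With probability at least $1-1/N$, all estimates are within $\alpha/2$ of the truth. A trial never costs more than $O(N\ell)$, so we may condition on a fixed set of such estimates.

\emph{Cost.} Each light vertex costs $O(1)$ in expectation. Each examined middle vertex ends the trial with probability at least $1/\ell$, so middle vertices cost $O(\ell^2)$ in expectation altogether.

For heavy vertices, consider the \emph{extended run}, which ignores middle vertices, and fix all filters. The next value of $c$ is the earliest, in the random order, of the heavy proper descendants of $c$ whose filters accept. Given the earlier values of $c$, it is uniform among them. A uniform element of a partially ordered set is on average smaller than at most half of the set. Hence $c$ changes $O(\log N)$ times in expectation. Each examined heavy vertex changes $c$ with probability at least $1/2$, so heavy vertices cost $O(\ell\log N)$ in expectation. The trial therefore costs $O(N)$.

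\emph{Success.} Starting from the final value of $c$ in the extended run, descend by~\eqref{eq:child} to the first vertex $z$ that is not heavy. Then
\[
\phi(z)\ge(1/2-\alpha/2-1/N)/d\ge4\alpha ,
\]
so $z$ is middle. The choice of $z$ is independent of the filters of the middle vertices. Every value of $c$ is a proper ancestor of $z$, so the trial examines $z$ unless it has already proposed a vertex. Thus it proposes some middle vertex $w$ with probability at least $1/2$, and then $\alpha/2\le\phi(w)\le3/4$. We check this inequality with $N$ queries and repeat the trial until it holds. \qed
\end{proof}

The second procedure is a form of interactive graph search~\cite{TLL}. We include a short proof.

\begin{lemma}\label{lem:parent}
Suppose that the subgraph on the vertices before $y$ in a topological order is known. Given $x\prec y$, we can find a parent $p$ of $y$ with $x\preceq p$ using $O(\log n)$ path queries.
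\end{lemma}

\begin{proof}
We maintain a known cone $U$ whose top $c$ satisfies $x\preceq c\prec y$, and which contains every $u$ with $c\preceq u\prec y$. Initially $U$ consists of $x$ and its descendants before $y$. While $|U|\ge2$, descend from $c$ by~\eqref{eq:child} to the first $w$ with $|D_U(w)|\le|U|/2$. This takes no queries, and $|D_U(w)|\ge\lfloor|U|/2\rfloor/d\ge|U|/(3d)$. Query $(w,y)$. Replace $U$ by $D_U(w)$ if $w\prec y$, and by $U\setminus D_U(w)$ otherwise. The invariant is preserved. After $O(\log n)$ steps $U=\{c\}$, so $c$ is a parent of $y$. \qed
\end{proof}

\subsection{Networks with an excluded minor}

To learn a network \emph{exactly} is to output its edge set. To learn it \emph{with error $\varepsilon$} is to output a set for each vertex, so that the expected number of vertices whose set differs from their set of parents is at most $\varepsilon n$.

\subsection*{Lower bounds}

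Our hard instances extend the caterpillar of~\cite{JR}.

\begin{theorem}\label{thm:lower}
There is a constant $c_1>0$ such that, for large $n$ and $1\le k\le c_1n$, randomized algorithms need the following expected numbers of path queries in the worst case, on networks of maximum degree $3$ and level at most $k$.
\begin{enumerate}
\item[(a)] Exact learning with probability $2/3$, given the in-degrees, needs $\Omega(nk+n\log n)$, even with at most $k$ extra edges in total.
\item[(b)] Learning with error $\varepsilon\in[k/n,c_1]$, without the in-degrees, needs $\Omega(nk/\varepsilon)$.
\item[(c)] For odd $n$, exact learning of binary normal networks with probability $2/3$ needs $\Omega(nk+n\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
A \emph{gadget} is a directed path on $a+kb$ vertices, called its spine, with one pendant child at each vertex. The first $a$ pendant vertices form a set $X$. The others form $k$ \emph{groups} $Y_1,\dots,Y_k$ of size $b$. We add one edge $e_i\in X\times Y_i$ for each $i$, uniformly at random subject to the tails being distinct. Concatenate the spines of $m$ independent gadgets, and lengthen the spine until there are $n$ vertices.

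The result is a network of maximum degree $3$ and level at most $k$. An added edge $(x,y)$ changes the answer only to the query $(x,y)$, because $y$ is a leaf and all proper ancestors of $x$ already reach it.

Fix a deterministic algorithm and a group $Y_i$, and condition on all the other added edges. Then $e_i$ is uniform on $A=(a-k+1)b$ pairs. Assume $A\ge4$, and simulate the algorithm with $e_i$ absent. With probability at least $3/4$, the edge $e_i$ is not among the first $\lfloor A/4\rfloor$ pairs of $X\times Y_i$ that the simulation queries. In that event, the real run either makes more than $A/4$ queries in $X\times Y_i$ or coincides with the simulation. The simulated output is correct on all of $Y_i$ for at most one value of $e_i$. Hence
\[
\Pr[\text{more than }A/4\text{ queries in }X\times Y_i]+\Pr[\text{error on }Y_i]\ge\frac34-\frac1A\ge\frac12 .
\]
By averaging, this also holds for randomized algorithms. Summing over groups, an algorithm that errs on at most $mk/3$ groups in expectation makes at least $mkA/24$ queries in expectation.

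For (a), take $m=b=1$ and $a=\lfloor n/2\rfloor-k$. All instances have the same in-degrees, and $mkA=\Omega(nk)$.

For (b), take $m=\lceil3\varepsilon n/k\rceil\le4\varepsilon n/k$, $b=\lfloor1/(16\varepsilon)\rfloor\ge4$ and $a=kb$. The gadgets use $4mkb\le n$ vertices. Since $\varepsilon n\le mk/3$ and $A\ge kb^2/2$, the bound is $\Omega(nk/\varepsilon)$.

For (c), take $a=k$, $b=1$ and $m=\lfloor(n-1)/(6k)\rfloor$. Give each pendant vertex of each gadget a leaf child. Pad the spine with vertices that each carry a leaf, and end it with a leaf. This gives $(k!)^m\ge(k/e)^K$ binary normal networks, where $K=mk=\Omega(n)$. Each query either has a fixed answer or tests one possible added edge. A decision tree of depth $q$ without repeated tests has at most $K$ positive answers on a branch, so it has at most $\binom{q+K}{K}\le(e(q+K)/K)^K$ leaves. Stop the algorithm at three times its expected cost and fix its random choices so that it solves a third of the instances. The resulting depth satisfies $q\ge K(k/(3e^2)-1)$, which is $\Omega(nk)$ for $k\ge50$.

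Finally, a query gives one bit. There are $2^{\Omega(n\log n)}$ labelled directed paths with a given root, and for odd $n$ there are $2^{\Omega(n\log n)}$ labelled binary trees. This gives the terms $n\log n$, and also covers $k<50$ in (c). \qed
\end{proof}

\begin{corollary}\label{cor:lower}
Let $H$ be $3$-connected with $\|H\|\le n$. On networks of maximum degree $3$ with no $H$ minor, tasks (a) and (c) need $\Omega(n\|H\|)$ queries, and task (b) needs $\Omega(n\|H\|/\varepsilon)$ queries for $\|H\|/n\le\varepsilon\le c_1$.
\end{corollary}

\begin{proof}
Since $H$ has minimum degree at least $3$, its cyclomatic number exceeds $|E(H)|/3\ge\|H\|/5$. A $2$-connected minor of a graph is a minor of one of its blocks, and taking minors does not increase the cyclomatic number. So networks of level at most $|E(H)|/3$ exclude $H$. Apply Theorem~\ref{thm:lower} with $k=\lfloor\min(|E(H)|/3,c_1n)\rfloor$. \qed
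\end{proof}

A network with $k$ extra edges has genus at most $k$ and treewidth at most $k+1$. This gives the remaining lower bounds in Table~\ref{tab}.

\subsection*{Upper bounds}

We now state the main result and its two companions.

\begin{theorem}\label{thm:exact}
Given its in-degrees, a network of maximum degree $d=O(1)$ with minor parameter $\Lambda$ can be learned exactly using $O(\Lambda n\log n)$ expected path queries. The output is always correct.
\end{theorem}

\begin{theorem}\label{thm:approx}
Without its in-degrees, a network of maximum degree $d=O(1)$ with minor parameter $\Lambda$ can be learned with error $\varepsilon\in(0,1)$ using $O(\Lambda n\log^3n/\varepsilon)$ expected path queries.
\end{theorem}

\begin{theorem}\label{thm:normal}
Without its in-degrees, a binary normal network with minor parameter $\Lambda$ can be learned exactly using $O(\Lambda n\log^4n)$ expected path queries. The output is always correct.
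\end{theorem}

All three algorithms begin with Lemma~\ref{lem:tree}, so fix a spanning tree $T$ and a topological order. They then rely on the following object, which makes no queries itself.

\begin{definition}[list predictor]
A list predictor is a deterministic procedure that knows $T$ and maintains a list $L(y)\subseteq V$ for each vertex $y$. It receives a sequence of \emph{corrections}. A correction is a pair $(x,y)$ with $x\notin L(y)$, after which $x$ must stay in $L(y)$. Each vertex is the second entry of at most $d$ corrections. A correction is \emph{genuine} if $x$ and $y$ are adjacent in $G$, in either direction. The predictor is not told which corrections are genuine.
\end{definition}

\begin{lemma}\label{lem:predict}
Let $G$ be a network with minor parameter $\Lambda$, let $s\ge1$ be an integer, and let $1/(4\log n)\le\eta\le1/2$. There is a list predictor whose lists have size $O(\Lambda s/\eta)$ and for which, in any sequence of $M$ corrections, the number $M_g$ of genuine ones satisfies
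\begin{equation}\label{eq:mistake}
M_g\le\eta M+n/s .
\end{equation}
\end{lemma}

We call this an $(s,\eta)$-predictor and construct it in Section~\ref{sec:predict}. When all corrections are genuine, the list size times the number of corrections is $O(\Lambda n/\eta)$, whatever the value of $s$. The term $\eta M$ lets the predictor tolerate false corrections, which arise in Theorems~\ref{thm:approx} and~\ref{thm:normal}.

Let $P(y)$ be a set of at most $d$ proper ancestors of $y$. Call $x$ \emph{new for $y$} if $x\prec y$ and there is no $p\in P(y)$ with $x\preceq p$. This can be tested with $d+1$ queries.

\begin{lemma}\label{lem:new}
Every parent of $y$ outside $P(y)$ is new for $y$. If some vertex is new for $y$, then the last such vertex in the topological order is a parent of $y$ outside $P(y)$.
\end{lemma}

\begin{proof}
If a parent $x\notin P(y)$ were not new, we would have $x\prec p\prec y$ for some $p$, and $(x,y)$ would be transitive. A new vertex $x$ is not in $P(y)$. If it is not a parent, then $x\prec z\prec y$ for some $z$, and $z$ is a later new vertex. \qed
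\end{proof}

Put $J=\lceil\log n\rceil$. Algorithm~\ref{alg:exact} looks for each missing parent in lists of growing size. It reaches a long list only after the shorter ones have failed, and those failures are rare.

\begin{algorithm}
\caption{Reconstruct from In-Degrees}\label{alg:exact}
\begin{algorithmic}[1]
\State for $0\le j<J$, start a $(2^j,1/2)$-predictor with lists $L_j$; let $L_J(y)=V$ for all $y$
\For{$y\in V$ in topological order}
\State $P(y)\gets\emptyset$
\While{$|P(y)|$ is less than the in-degree of $y$}
\State search $L_0(y),L_1(y),\dots$ until some $L_j(y)$ contains a vertex $x$ new for $y$\label{line:search}
\State find a parent $p$ of $y$ with $x\preceq p$ \Comment{Lemma~\ref{lem:parent}}
\State give the correction $(p,y)$ to predictors $0,\dots,j-1$
\State add $p$ to $P(y)$
\EndWhile
\EndFor
\State \Return the sets $P(y)$
\end{algorithmic}
\end{algorithm}

\begin{proof}[of Theorem~\ref{thm:exact}]
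By induction, the subgraph before $y$ is known when $y$ is processed. While a parent is missing, Lemma~\ref{lem:new} shows that line~\ref{line:search} succeeds, at $j=J$ at the latest. Since $x$ is new and $x\preceq p$, we have $p\notin P(y)$. So the algorithm finds all parents of $y$.

The parent $p$ is itself new, so it is in none of the lists $L_i(y)$ with $i<j$. All corrections are therefore legal and genuine. By~\eqref{eq:mistake}, predictor $i$ receives at most $2n/2^i$ of them.

A search that ends in $L_j(y)$ costs $O(\Lambda2^j)$ queries. If $j\ge1$, it corrects predictor $j-1$, so there are at most $4n/2^j$ such searches. At most $dn$ searches end in $L_0(y)$. Each of the $J+1$ values of $j$ thus accounts for $O(\Lambda n)$ queries. Lemmas~\ref{lem:tree} and~\ref{lem:parent} add $O(n\log n)$. \qed
\end{proof}

Without the in-degrees we cannot tell when to stop searching. Also, once an edge has been missed, Lemma~\ref{lem:parent} no longer applies, and an ancestor can be mistaken for a parent. We therefore build the lists from long to short, training each predictor on the answers from the previous lists.

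Let $\scan(y,L)$ be the last vertex of $L$ that is new for $y$, or $\bot$ if there is none. Computing it costs $O(|L|)$ queries. Put $f(y)=\scan(y,V)$.

\begin{algorithm}
\caption{Find Most Missing Parents$(R,\varepsilon)$}\label{alg:most}
\begin{algorithmic}[1]
\State let $L_J(y)=V$ for all $y$
\For{$j=J-1,\dots,0$}
\State start a $(2^j,1/(2J))$-predictor with lists $L$
\For{$t_j=\lceil6Jn/(\varepsilon2^j)\rceil$ rounds}
\State draw $y\in R$ uniformly and compute $x=\scan(y,L_{j+1}(y))$
\If{$x\ne\bot$ and $x\notin L(y)$} give the correction $(x,y)$ \EndIf
\EndFor
\State let $L_j$ be the lists $L$ at the start of a uniformly random round
\EndFor
\State \Return $g(y)=\scan(y,L_0(y))$ for each $y\in R$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:most}
Fix a nonempty set $R\subseteq V$ and the sets $P(y)$ for $y\in R$. Algorithm~\ref{alg:most} makes $O(\Lambda n\log^3n/\varepsilon)$ queries. Each $g(y)$ is either $\bot$ or new for $y$, and the expected number of $y\in R$ with $g(y)\ne f(y)$ is at most $\varepsilon|R|$.
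\end{lemma}

\begin{proof}
Within stage $j$, the vertex $x$ is determined by $y$, so each $y$ receives at most one correction. The stage costs $t_j\cdot O(\Lambda2^jJ)=O(\Lambda nJ^2/\varepsilon)$ queries, and the last line costs $O(\Lambda nJ)$. This gives the query bound.

Say that lists $L$ \emph{lose} $y$ if $f(y)\ne\bot$ and $f(y)\notin L(y)$. If they do not lose $y$, then $\scan(y,L(y))=f(y)$. Let $\mu_j$ be the expected fraction of $R$ lost by $L_j$, so that $\mu_J=0$.

In stage $j$, let $Z$ count the rounds whose vertex $y$ is lost by $L_{j+1}$. Then $\mathbb E Z=t_j\mu_{j+1}$. In every other round $x=f(y)$, so by Lemma~\ref{lem:new} any correction made in it is genuine. Hence $M\le M_g+Z$, and~\eqref{eq:mistake} gives
\[
M_g\le Z/J+2n/2^j .
\]
Now count the rounds in which the current lists $L$ lose the vertex drawn. That vertex is independent of the current lists, so the expected count is $t_j\mu_j$. (This is the usual conversion from online to batch learning~\cite{HW}.) Each such round is either counted by $Z$ or makes a genuine correction. Therefore
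\[
\mu_j\le\Bigl(1+\frac1J\Bigr)\mu_{j+1}+\frac{2n}{2^jt_j}\le\Bigl(1+\frac1J\Bigr)\mu_{j+1}+\frac{\varepsilon}{3J}.
\]
It follows that $\mu_0\le(1+1/J)^J\varepsilon/3\le\varepsilon$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:approx}]
Start with every $P(y)$ empty. Run Algorithm~\ref{alg:most} $d$ times with $R=V$ and error $\varepsilon/d$. After each run, add $g(y)$ to $P(y)$ unless it is $\bot$. By Lemma~\ref{lem:new}, if $g(y)=f(y)$ in every run, then the final $P(y)$ is exactly the set of parents of $y$. The expected number of other vertices is at most $\varepsilon n$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:normal}]
By Theorem~\ref{thm:exact}, it suffices to identify the hybrids. Every edge into a non-hybrid belongs to $T$, so every non-leaf of $G$ has a child in $T$. Let $R$ be the set of vertices with exactly one child in $T$. It contains all hybrids. Its other members have a second child in $G$, and we call them \emph{donors}.

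For $y\in R$, let $P(y)$ consist of its parent in $T$, if it has one. By Lemma~\ref{lem:new}, some vertex is new for $y$ exactly when $y$ is a hybrid. Next, reverse all edges and the topological order, and let $P(y)$ consist of the original child of $y$ in $T$. Now some vertex is new for $y$ exactly when $y$ is a donor. Lemmas~\ref{lem:new} and~\ref{lem:most} also hold in the reversed graph. They use only a topological order, the absence of transitive edges and Lemma~\ref{lem:predict}, whose guarantee ignores directions.

Run Algorithm~\ref{alg:most} on $R$ in both directions with $\varepsilon=1/4$. Any output $g(y)\ne\bot$ determines the type of $y$ with certainty, and we then remove $y$ from $R$. In expectation at most half of $R$ remains. So $R$ is empty after $O(\log n)$ repetitions in expectation, each costing $O(\Lambda n\log^3n)$ queries. \qed
\end{proof}

\subsection{List predictors}\label{sec:predict}

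It remains to prove Lemma~\ref{lem:predict} in the two cases of Definition~\ref{def:param}. In both we use a standard fact. For each integer $\sigma\ge1$, we can delete at most $n/\sigma$ edges of $T$ so that every component has at most $d\sigma$ vertices. To do so, repeatedly detach a minimal rooted subtree with at least $\sigma$ vertices. We call this \emph{cutting $T$ at scale $\sigma$}.

\subsection*{Sparse minors}

The first predictor uses two partitions of $T$, one fixed and one refined over time. The count of occupied pairs of parts is in the spirit of the block contraction of Marcus and Tardos~\cite{MT}.

\begin{proof}[of Lemma~\ref{lem:predict}, case (i)]
Put $\sigma=6\rho s$ and $\beta=\lceil6d\rho/\eta\rceil$. If $\sigma\ge n$, take $L(y)=V$. Otherwise cut $T$ at scale $\sigma$, and call the components \emph{source pieces}. We keep a second partition of $T$ into subtrees, called \emph{target pieces}, which initially has one piece. A correction $(x,y)$ is stored at $y$. The \emph{load} of a target piece is the number of corrections stored in it. Define $L(y)$ to be the union of the source pieces of $x'$, over all corrections $(x',y')$ stored in the target piece of $y$.

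When a load reaches $\beta$, we split that piece. Choose a vertex whose removal leaves branches of load at most $\beta/2$ each. It stores at most $d$ corrections and has at most $d$ branches, so some branch has load at least $(\beta-d)/d\ge\beta/(2d)$. Delete the edge to that branch. Both new pieces have load at least $\beta/(2d)$ and less than $\beta$. Hence there are at most $2dM/\beta$ splits, and every list has size at most $\beta d\sigma=O(\rho^2s/\eta)$.

After $M$ corrections, delete from $T$ all edges deleted in either partition. This leaves $t$ subtrees, which we call parts, where
\[
t\le1+n/\sigma+2dM/\beta\le2n/\sigma+2dM/\beta .
\]
Different corrections give different ordered pairs of parts. Indeed, suppose that $(x,y)$ came before $(x',y')$ and gives the same pair. Target pieces are never merged, so $y$ and $y'$ always shared one. The source piece of $x$ contains $x'$, so $x'$ was already in $L(y')$, a contradiction.

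Contracting the parts gives a minor of $G$ on $t$ vertices, which has at most $\rho t$ edges. A genuine correction gives either two equal parts or an orientation of one of these edges. Thus
\[
M_g\le t+2\rho t\le3\rho t\le n/s+\eta M ,
\]
as required. \qed
\end{proof}

\subsection*{An arbitrary excluded minor}

Density alone does not give the bound in terms of $\|H\|$. For treewidth $k$, for example, it gives $\Lambda=k^2$. We use instead the fact that any set of edges of $G$ lies mostly inside small clusters that cut few edges of $T$.

\begin{lemma}\label{lem:cluster}
Let $G$ be a network with no $H$ minor, let $1\le s\le n$ be an integer, and let $0<\delta<1$. There is a number $S=O(s\|H\|(\log n/\delta)^{c^*+1})$, depending only on $n,d,s,\delta$ and $\|H\|$, with the following property. For every $F\subseteq E$, the set $V$ can be partitioned into clusters of size at most $S$ so that at most $\delta(|F|+n/s)$ edges of $T\cup F$ join different clusters.
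\end{lemma}

\begin{proof}
Mark the root, the ends of the edges of $F$, and the ends of the edges deleted when $T$ is cut at scale $s$. Close the marked set under lowest common ancestors in $T$. This at most doubles it, so at most $6(|F|+n/s)$ vertices are marked. Each component of $T$ minus the marked vertices has at most $ds$ vertices. It has one marked neighbor above it and at most one below it, since two below it would have their lowest common ancestor inside it.

Contract these components in $T\cup F$. We obtain a minor of $G$ of maximum degree at most $d$, with $N\le6(d+1)(|F|+n/s)$ vertices.

Put $\alpha=\delta/(6(d+1)\log n)$ and apply the standard expander decomposition to this minor: while some part does not induce an $\alpha$-expander, split it along a violating cut. Charge $\alpha$ to each vertex on the smaller side. A vertex is charged at most $\log n$ times, so at most $\alpha N\log n\le\delta(|F|+n/s)$ edges are cut. The final parts are $\alpha$-expanders with no $H$ minor. By Theorem~\ref{thm:CN}, each has at most $c^*\|H\|(d/\alpha)^{c^*}\log n$ vertices. Undoing the contractions multiplies sizes by at most $ds$. \qed
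\end{proof}

We will apply this to the genuine corrections, so the clusters are known only in hindsight. The predictor competes with them by matrix multiplicative updates~\cite{Warmuth}. Gentile, Herbster and Pasteris~\cite{GHP} used such updates, with a linearized spanning tree, to predict whether two vertices share a cluster. Here we must also keep the lists short while receiving only positive examples.

\begin{proof}[of Lemma~\ref{lem:predict}, case (ii)]
Put
\[
\ell=\lceil\log n\rceil+1,\qquad\theta=\eta/4,\qquad\gamma=\theta/(8\ell),\qquad\delta=\gamma/(26\ell^2).
\]
Then $1/\delta=O(\log^4n)$. If $s\ge\delta n$, take $L(y)=V$. Otherwise let $S=O(\Lambda s)$ be given by Lemma~\ref{lem:cluster}.

\emph{The predictor.} Number $V$ from $0$ in preorder of $T$. Index coordinates by the $2^\ell-1$ dyadic intervals in $\{0,\dots,2^{\ell-1}-1\}$. Let $a_x$ be the indicator vector of the $\ell$ intervals containing $x$, and put $X_{xy}=(a_xa_y^\top+a_ya_x^\top)/2$. We maintain a symmetric matrix $B$, initially $-\ell I$, and write
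\[
w(x,y)=a_x^\top e^Ba_y,\qquad L'(y)=\{x:w(x,y)\ge\theta\}.
\]
The list $L(y)$ consists of $L'(y)$ and the vertices $x$ of all past corrections $(x,y)$.

To \emph{update by $X$} is to add $\gamma X$ to $B$. On a correction $(x,y)$, we update by $X_{xy}$. At the start and after each correction, we make the following \emph{repairs} until neither applies.
\begin{enumerate}
\item If $w(x,x)>2$ for some $x$, update by $-X_{xx}$.
\item Otherwise, if $|L'(y)|>2S/\theta$ for some $y$, update by minus the average of $X_{xy}$ over $x\in L'(y)$.
\end{enumerate}
When the repairs stop, all lists have size at most $2S/\theta+d=O(\Lambda s/\eta)$.

\emph{The potential.} Consider any partition into clusters of size at most $S$ that cuts at most $b$ edges of $T$, where $b\ge1$. A depth-first traversal crosses each edge twice, so the preorder splits into at most $2b+1\le3b$ runs, each within one cluster. Write each run as a disjoint union of at most $2\ell$ dyadic intervals. Let $u_C$ be the indicator vector of the intervals used for cluster $C$, and put $K=\sum_Cu_Cu_C^\top$. Then $\tr K\le6\ell b$. Also, $\tr(KX_{xy})$ is $1$ if $x$ and $y$ share a cluster, and is $0$ otherwise. Define
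\[
\Phi=\tr e^B-\tr(KB).
\]
Initially $\Phi\le1+\ell\tr K$. The vectors $u_C$ are orthogonal. Put $\lambda_C=\|u_C\|^2\in[1,2^\ell]$ and $z_C=u_C^\top Bu_C/\lambda_C$. Jensen's inequality gives $\tr e^B\ge\sum_Ce^{z_C}$, so at all times
\[
\Phi\ge\sum_C(e^{z_C}-\lambda_Cz_C)\ge\sum_C(\lambda_C-\lambda_C\ln\lambda_C)\ge1-\ell\tr K .
\]
Hence the net decrease of $\Phi$ never exceeds $2\ell\tr K\le12\ell^2b$.

\emph{One update.} Every update matrix has spectral norm at most $\ell$, and $\gamma\ell\le1/4$. The Golden--Thompson inequality $\tr e^{B+\gamma X}\le\tr(e^Be^{\gamma X})$, together with $e^z\le1+z+z^2$ for $|z|\le1$, gives
\[
\Delta\Phi\le\gamma\tr(e^BX)-\gamma\tr(KX)+\gamma^2\|e^{B/2}X\|_F^2 .
\]
Note that $\|e^{B/2}a_xa_y^\top\|_F^2=\ell\,w(x,x)$. So a repair of the first kind has
\[
\Delta\Phi\le\gamma\bigl(1-(1-\gamma\ell)w(x,x)\bigr)\le-\gamma/2 .
\]
Every other update happens when all $w(x,x)$ are at most $2$, and its matrix is, up to sign, a convex combination of matrices $a_xa_y^\top$. Its quadratic term is therefore at most $2\gamma^2\ell=\gamma\theta/4$.

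In a repair of the second kind, at most a $\theta/2$ fraction of $L'(y)$ lies in the cluster of $y$. Hence
\[
\Delta\Phi\le-\gamma\theta+\gamma\theta/2+\gamma\theta/4=-\gamma\theta/4 .
\]
A correction $(x,y)$ has $w(x,y)<\theta$, so
\begin{equation}\label{eq:corr}
\Delta\Phi\le\gamma\bigl(5\theta/4-\tr(KX_{xy})\bigr).
\end{equation}
Apply these bounds to the partition into single vertices. Since there are at most $dn$ corrections, the total number of repairs is polynomial in $n$. In particular, the repairs always stop.

\emph{Counting corrections.} Fix a sequence of $M$ corrections, and let $F$ be the set of edges underlying the genuine ones. Take the partition from Lemma~\ref{lem:cluster}, with $b=\delta(M_g+n/s)\ge1$. Each edge underlies at most two corrections, so at least $M_g-2b$ corrections lie within clusters. Sum~\eqref{eq:corr} over the corrections. Since repairs only lower $\Phi$, we get
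\[
\gamma\,(M_g-2b-5\theta M/4)\le12\ell^2b .
\]
Therefore
\[
M_g\le\frac{\eta M}{2}+\frac{13\ell^2}{\gamma}\,b=\frac{\eta M}{2}+\frac{M_g+n/s}{2},
\]
which is~\eqref{eq:mistake}. \qed
\end{proof}

\section{Open problems}

With the in-degrees given, our lower bound for a $3$-connected excluded minor $H$ with $\|H\|\le n$ is $\Omega(n\|H\|+n\log n)$. We do not know whether an algorithm attains it without further logarithmic factors. We also do not know whether planar binary normal networks can be learned with $O(n\log n)$ queries when the hybrids are not identified in advance. Finally, we have treated the maximum degree as a constant, and the best dependence on it remains open.

\end{document}
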